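# The Price of False Positives in Densest At-Most-$k$ Subgraph with Predictions

Claude

*Autonomous unpublished manuscript*

## Abstract

Bui, Nguyen and Vu approximate the densest at-most-$k$ subgraph within $1-O(\epsilon)$, given a predicted solution with an $\epsilon$ fraction of false negatives and an $\epsilon$ fraction of false positives. We ask for the best ratio achievable in polynomial time. Our lower bounds assume that noisy planted constraint satisfaction problems with pairwise uniform planting are hard to distinguish from random ones. Under this hypothesis, the approximation threshold is exactly $(1-\epsilon)/(4\epsilon)$ for every $\epsilon\in[1/2,1)$. For $\epsilon<1/2$ it is strictly below $1-\epsilon$, and we locate it within a factor of $1.14$. Under the same hypothesis, the factor $2^p$ in their guarantee for $\ell_p$ predictors is necessary.

## 1 Introduction

In the densest at-most-$k$ subgraph problem, we are given a graph $G=(V,E)$ and seek a nonempty set $H$ of at most $k$ nodes that maximizes
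$$\mathrm d(H)=\frac{e(H)}{|H|},$$
where $e(H)$ counts the edges inside $H$. The problem is believed to have no constant-factor approximation [18].

Bui, Nguyen and Vu [8] showed that a predictor changes this. If a set $S$ misses at most $\epsilon|H^\star|$ nodes of an optimal solution $H^\star$ and contains at most $\epsilon|H^\star|$ other nodes, then a linear-time algorithm achieves the ratio $1-O(\epsilon+1/|H^\star|)$. Their experiments use $\epsilon=0.2$ and $\epsilon=0.497$. At such error rates the constants matter: the bound in their proof is about $0.38$ and $0.08$, respectively. We study how much of this loss is unavoidable.

**Why false positives are expensive.** The edges among the missed nodes account for at most an $\epsilon$ fraction of the optimum [8], so one might hope for the ratio $1-\epsilon$. The following informal picture shows the obstacle.

Let $S$ be an independent set of $k$ nodes that contains a hidden set $A$ of size $(1-\epsilon)k$. Outside $S$, hide a set $B$ of size $\epsilon k$, and take its density as the unit. Each outside node sends $\Delta=(1-\epsilon)/\epsilon$ units of edges into $S$, and the nodes of $B$ send all of theirs into $A$. Then $A\cup B$ has density $1$. An algorithm that locates neither hidden set takes $tk$ nodes of $S$ and $(1-t)k$ outside nodes, and gets density $\Delta t(1-t)\le\Delta/4$.

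To turn this into a proof, we must hide both sets at once. We must also ensure that the *true optimum* has this shape, since otherwise the prediction is invalid and the algorithm promises nothing.

**Related work.** Antoniadis et al. [4] study adversarial predictions for selection problems with linear objectives, and prove matching lower bounds for problems such as vertex cover. Bampis et al. [5] use predictions on dense instances of densest $k$ subgraph. For the unconstrained densest subgraph problem, a linear-time approximation scheme without predictions is now known [14].

Reductions from random constraint satisfaction problems (CSPs) to densest $k$ subgraph begin with Feige [11], and were developed by Alon et al. [3] and Barak et al. [6]. We use Feige's constraint–literal incidence graph and, as in [3], constraints of large arity. These works do not involve predictions. Our reduction couples two incidence graphs and controls the shape of every optimal solution.

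Our algorithm combines three known tools: the linear program behind Goemans' $k/|V|$ approximation (see [12]), the orientation dual of Charikar's program [9], and pipage rounding [1].

**Our results.** We use the two prediction models of [8]. Throughout, $\epsilon\in(0,1)$ is a constant, $H^\star$ is an optimal solution, and $\mathrm{OPT}=\mathrm d(H^\star)$.

**Definition 1.** A set $S$ is a *$(1-\epsilon)$ partial solution* if $|H^\star\setminus S|$ and $|S\setminus H^\star|$ are both at most $\epsilon|H^\star|$. A function $o:V\to[0,1]$ is an *$(\epsilon,\ell_p)$ predictor* if $\sum_v|o(v)-\mathbf 1_{H^\star}(v)|^p\le\epsilon|H^\star|$.

Let $\rho(\epsilon)$ be the supremum of the ratios that a randomized polynomial-time algorithm can guarantee, with probability $2/3$, from a $(1-\epsilon)$ partial solution. Define $\rho_p(\epsilon)$ in the same way for $(\epsilon,\ell_p)$ predictors.

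The lower bounds use the following average-case problem.

**Definition 2.** Let $Q$ be a distribution on $\mathbb Z_q^D$, and call the elements of $\Omega=[n]\times\mathbb Z_q$ *literals*. An instance consists of $m$ independently generated *constraints* $((x_1,c_1),\dots,(x_D,c_D))$, where $x_1,\dots,x_D$ are uniformly random distinct variables.

- In the *null model*, the $c_i$ are independent and uniform.
- In the *planted model*, one uniform assignment $\chi\in\mathbb Z_q^n$ is drawn first. Each constraint then has $c_i=\chi(x_i)+\zeta_i$ for a fresh $\zeta\sim Q$.

**Hypothesis 1.** Fix $q$, $D$, the ratio $m/n$, and a distribution $Q$ of full support in which every two coordinates are uniform on $\mathbb Z_q^2$. Then no randomized polynomial-time algorithm distinguishes the two models with error probability $o(1)$.

This is a special case of the computational barrier conjectured by Krzakala and Zdeborová [16] and formulated for general planted CSPs by Liu, Mohanty and Raghavendra [17]. Pairwise uniformity makes the linearization of belief propagation vanish, and full support excludes direct Gaussian elimination. Noisy parity [2] is the best-known example. The hypothesis is supported by statistical query lower bounds in the Boolean case [13] and by sum-of-squares lower bounds for refutation [15].

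Put $\epsilon_0=(3-\sqrt5)/2\approx0.382$, and define the continuous functions
$$L(\epsilon)=\begin{cases}(1-\epsilon)^2&\epsilon\le\frac12,\\[2pt] \dfrac{1-\epsilon}{4\epsilon}&\epsilon\ge\frac12,\end{cases}\qquad U(\epsilon)=\begin{cases}\dfrac{(1-\epsilon)^3}{(1-\epsilon+\epsilon^2)^2}&\epsilon\le\epsilon_0,\\[8pt] \dfrac{1-\epsilon}{4\epsilon}&\epsilon\ge\epsilon_0.\end{cases}$$

**Theorem 1 (Main result 1).**

1. Given a $(1-\epsilon)$ partial solution, a deterministic polynomial-time algorithm achieves the ratio $L(\epsilon)-2/|H^\star|$. Moreover, $\rho(\epsilon)\ge L(\epsilon)$.
2. Under Hypothesis 1, $\rho(\epsilon)\le U(\epsilon)<1-\epsilon$.

In particular, under Hypothesis 1,
$$\rho(\epsilon)=\frac{1-\epsilon}{4\epsilon}\qquad\text{for all }\epsilon\in[1/2,1).$$

For $\epsilon<1/2$ the bounds do not meet. The quotient $U/L$ is largest at $\epsilon=(5-\sqrt{13})/6$, where it is below $1.14$. The table gives rounded values for large $|H^\star|$. Unlike the algorithm of [8], ours does not run in linear time.

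| $\epsilon$ | Bound in [8] | Algorithm $L(\epsilon)$ | Conditional limit $U(\epsilon)$ |
|---|---|---|---|
| 0.1 | 0.614 | 0.810 | 0.880 |
| 0.2 | 0.380 | 0.640 | 0.726 |
| 0.497 | 0.081 | 0.25301 | 0.25302 |
| 0.5 | 0.080 | 1/4 | 1/4 |
| 0.75 | 0.011 | 1/12 | 1/12 |

For probabilistic predictors, the result of [8] gives $\rho_p(\epsilon)\ge1-O(2^p\epsilon)$. We show that this loss has the right order. We also determine the order of the ratio for very weak predictors.

**Theorem 2 (Main result 2).** For $p>2$, let $\beta=\left(\frac{1-\epsilon}{p-1}\right)^{p-1}$.

1. For $p>2$, we have $\rho_p(\epsilon)\ge\beta$.
2. Under Hypothesis 1, for each $p>2$ and all $\epsilon$ sufficiently close to $1$, we have $\rho_p(\epsilon)\le p\beta$.
3. Under Hypothesis 1, there is an absolute constant $c>0$ such that $\rho_p(\epsilon)\le1-c\min\{1,2^p\epsilon\}$ for all $p>0$ and all $\epsilon$.

In our lower bounds, the prediction is valid for every optimal solution, so the choice of $H^\star$ does not matter.

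**Paper organization.** Section 2 gives the algorithm, and Section 3 proves the lower bounds. Section 4 lists what remains open.

## 2 Algorithms

Assume that $k\ge2$ and that $G$ has an edge, so that $\mathrm{OPT}\ge1/2$. Write $x(P)=\sum_{v\in P}x_v$ and $F(z)=\sum_{uv\in E}z_uz_v$. For a partial solution $S$, set $o=\mathbf 1_S$.

Given a size $h$ and a density $d$, the program $\mathrm{LP}(h,d)$ maximizes $\sum_vo(v)x_v$ over $x\in[0,1]^V$ and $y\ge0$, subject to
$$x(V)=h,\qquad y_{uv}+y_{vu}\le\min\{x_u,x_v\}\quad(uv\in E),\qquad\sum_{v:\,uv\in E}y_{uv}=d\,x_u\quad(u\in V).$$

**Proposition 1.** If $h=|H^\star|$ and $d=\mathrm{OPT}$, then $x=\mathbf 1_{H^\star}$ is feasible for some $y$.

*Proof.* Let each edge of $H^\star$ split one unit between its endpoints, and give each node capacity $d$. A set of these edges with endpoint set $X$ has at most $e(X)\le d|X|$ members, since $|X|\le k$. By the max-flow min-cut theorem, all units can be placed. There are $dh$ units, so every node of $H^\star$ receives exactly $d$. Let $y_{uv}$ be the amount that $u$ receives from $uv$. ∎

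**Lemma 1.** If $(x,y)$ is feasible, $\theta\ge0$, and $z\ge\theta x$ coordinatewise, then $F(z)\ge\theta d\sum_vz_vx_v$.

*Proof.* For each edge $uv$,
$$z_uz_v\ge\max\{z_u,z_v\}\cdot\theta\min\{x_u,x_v\}\ge\theta(z_uy_{uv}+z_vy_{vu}).$$
Sum over the edges and apply the last constraint of the program. ∎

**Lemma 2.** Given $z\in[0,1]^V$ with integer sum $h$, we can find in polynomial time a set $T$ of $h$ nodes with $e(T)\ge F(z)-i/2$, where $i$ is the size of some clique in $T$.

*Proof.* If two fractional coordinates belong to nonadjacent nodes, then $F$ is linear when we move mass from one to the other. Move in a direction that does not decrease $F$ until one of them is integral. Repeat until the fractional nodes form a clique $C$.

Let $I=\{v:z_v=1\}$ and $i=z(C)$, which is an integer. Writing $e(v,I)$ for the number of edges from $v$ to $I$, we have
$$F(z)\le e(I)+\sum_{v\in C}z_v\,e(v,I)+i^2/2.$$
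Add to $I$ the $i$ nodes of $C$ with the largest $e(v,I)$. They contribute at least $\sum_{v\in C}z_v\,e(v,I)+\binom i2$ edges. ∎

**Algorithm 1.** For each $2\le h\le\min\{k,|V|\}$ and each $d\in\{1/h,2/h,\dots,\binom h2/h\}$ for which $\mathrm{LP}(h,d)$ is feasible:

1. Compute an optimal $x$. Let $P$ consist of the $h$ nodes with the largest $x_v$, and let $a=x(P)/h$.
2. Set $\theta=1$ if $a\ge1/2$, and $\theta=\frac1{2(1-a)}$ otherwise.
3. Round both $x$ and $z=\theta x+(1-\theta)\mathbf 1_P$ by Lemma 2.

Return the densest set found.

We analyze the iteration with $h=|H^\star|$ and $d=\mathrm{OPT}$. A clique of $i\le k$ nodes has density $(i-1)/2\le d$. Rounding therefore loses at most $d+1/2\le2d$ edges, which costs $2/h$ in the ratio. If we also try all feasible sets of at most $2/\xi$ nodes, this cost is at most $\xi$, for any constant $\xi>0$. It thus has no effect on $\rho$ or $\rho_p$.

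**Hard Predictions.**

*Proof of Theorem 1 (Part 1).* Let $j=|S\cap H^\star|\ge(1-\epsilon)h$. Proposition 1 gives $x(S)\ge j$. If $|S|\le h$, then $x(P)\ge j$. Otherwise,
$$x(P)\ge\frac{hj}{|S|}\ge\frac{hj}{j+\epsilon h}\ge(1-\epsilon)h.$$
In both cases $a\ge1-\epsilon$.

By Cauchy–Schwarz on $P$, we have $\sum_vx_v^2\ge a^2h$. Lemma 1 now yields
$$\frac{F(z)}{dh}\ge\theta\left(\theta a^2+(1-\theta)a\right)=\begin{cases}a^2&a\ge1/2,\\[2pt] \dfrac a{4(1-a)}&a<1/2.\end{cases}$$
The right side increases with $a$ and equals $L(\epsilon)$ at $a=1-\epsilon$. ∎

**Probabilistic Predictions.**

*Proof of Theorem 2 (Part 1).* For $t\in[0,1]$ we have $(1-t)^p-t^p\ge1-pt$. Indeed, the two sides agree at $0$, and their difference has derivative $p(1-(1-t)^{p-1}-t^{p-1})\ge0$. Hence
$$\epsilon h\ge h-p\sum_{v\in H^\star}o(v)+\sum_vo(v)^p.$$
We apply the optimality of $x$, then Young's inequality, then Jensen's inequality with weights $x_v/h$:
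$$(1-\epsilon)h\le\sum_v\left(p\,x_vo(v)-o(v)^p\right)\le(p-1)\sum_vx_v^{p/(p-1)}\le(p-1)h\left(\frac1h\sum_vx_v^2\right)^{1/(p-1)}.$$
So $\sum_vx_v^2\ge\beta h$, and Lemma 1 with $z=x$ and $\theta=1$ gives $F(x)\ge\beta dh$. ∎

## 3 Lower Bounds

In this section, "with high probability" means with probability $1-o(1)$ as $n\to\infty$.

### 3.1 The Planted Instances

We need a pairwise uniform distribution that puts large mass on the zero vector and is otherwise nearly balanced. Such distributions are familiar from the study of limited independence [7].

Let $D=qr+1$ and $\kappa=\frac1{q(D-r)}$. The distribution $Q$ has three branches:

- with probability $1/2$, the vector $\zeta$ is uniform;
- with probability $\kappa/2$, it is zero;
- with probability $(1-\kappa)/2$, it is uniform among the vectors with exactly $r$ zeros.

Condition on the last two branches. A given coordinate is nonzero with probability $(1-\kappa)(D-r)/D=1-1/q$. Given this, another coordinate is nonzero with probability $(D-r-1)/(D-1)=1-1/q$. The nonzero values are independent and uniform. Thus $Q$ is pairwise uniform, and the first branch gives it full support.

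Let $W=\{(x,\chi(x)):x\in[n]\}$ be the set of true literals. A constraint is *good* if it comes from the second branch, so all its literals lie in $W$. With high probability, the planted model has $(1+o(1))m_0$ good constraints, where $m_0=\kappa m/2$. In the null model, no constraint is called good.

For $f:\Omega\to[0,1]$, let $\bar f$ be its average over $\Omega$, and let $f(C)$ be its average over the literals of a constraint $C$. Let $\bar f_C$ be the average of $f$ over $W$ if $C$ is good, and $\bar f$ otherwise.

**Lemma 3.** For all $q\ge2$ and $\tau\in(0,1)$, there are integers $r,j$ such that the following holds when $m_0=jn$. In both models, with high probability, every $f:\Omega\to[0,1]$ satisfies
$$\sum_C\max\{0,\;f(C)-\bar f_C-2\tau\}\le\tau m_0\bar f.$$

*Proof.* We may sample the variables of each constraint independently. With probability at least $(1-D^2/n)^m=\Omega(1)$ no constraint repeats a variable, and conditioning on this event recovers Definition 2.

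In the planted model, condition on $\chi$, on the branches, and on the positions of the zeros in the third branch. In both models, all literals are now independent, and each is uniform on $\Omega$, $W$, or $\Omega\setminus W$.

The left side of the claimed inequality is convex in $f$, and the right side is linear. So it suffices to treat $f=\mathbf 1_Y$ for nonempty $Y\subseteq\Omega$. Put $y=|Y|/(qn)$, and say that $C$ *deviates* if $f(C)>\bar f_C+2\tau$. We show that at most $\tau m_0y$ constraints deviate.

Take $D\ge2/\tau$. Since $|r/D-1/q|\le1/D$, we have $\mathbb Ef(C)\le\bar f_C+\tau$. By Hoeffding's inequality, $C$ deviates with probability at most $\exp(-2\tau^2D)$.

For $y\le y_0:=4^{-1/\tau}/q$ we use a second bound. Each literal lies in $Y$ with probability at most $qy$, so $C$ deviates with probability at most
$$2^D(qy)^{2\tau D}\le2^{-D}(qy)^2.$$
For every $y$, the probability is therefore at most $\gamma y^2$, where $\gamma=\max\{2^{-D}q^2,\ y_0^{-2}\exp(-2\tau^2D)\}$.

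Now $\gamma$ decays exponentially in $D$, whereas $\kappa\ge1/(qD)$. Choose $r$ so that $\gamma\le\tau\kappa/(2\mathrm e^3)$, and choose $j\ge2q/\tau$. The expected number of deviating constraints is at most $\tau m_0y^2/\mathrm e^3$. By the Chernoff bound, their number reaches $\tau m_0y$ with probability at most
$$(y/\mathrm e^2)^{\tau m_0y}\le(y/\mathrm e^2)^{2|Y|}.$$
There are at most $(\mathrm e/y)^{|Y|}$ sets of size $|Y|$. The total failure probability is thus at most $\sum_{i=1}^{qn}\left(\frac i{\mathrm e^3qn}\right)^i=O(1/n)$. ∎

### 3.2 From Weighted Instances to Graphs

A *weighted instance* consists of types $i$ with rational masses $\pi_i>0$, and a quadratic form $\mathcal E(\mu)=\sum_{i\le i'}c_{ii'}\mu_i\mu_{i'}$ with nonnegative rational coefficients. A *selection* is a vector $\mu$ with $0\le\mu_i\le\pi_i$ and size $|\mu|=\sum_i\mu_i\in(0,1]$. Its *value* is $\mathcal E(\mu)/|\mu|$.

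In our instances the total mass is $\Theta(1)$. The number of types, the coefficients, and a common denominator of the masses are all bounded by a polynomial in $n$.

**Lemma 4.** In randomized polynomial time, we can construct an integer $k$, a scale $\Lambda>0$, and a simple graph with $k\pi_i$ nodes of each type $i$, such that with high probability:

1. Every nonempty set $T$ of at most $k$ nodes has $\mathrm d(T)/\Lambda=\mathcal E(\mu^T)/|\mu^T|\pm o(1)$. Here $k\mu^T_i$ is the number of nodes of type $i$ in $T$.
2. Every selection $\mu$ satisfies $\mathrm{OPT}/\Lambda\ge\mathcal E(\mu)-o(1)$.

*Proof.* Let $Z=1+2\max c_{ii'}$ and $\Lambda=k/Z$. Independently join nodes of types $i<i'$ with probability $c_{ii'}/Z$, and nodes of the same type $i$ with probability $2c_{ii}/Z$. Then $\mathbb E\,e(T)$ is within $|T|$ of $k^2\mathcal E(\mu^T)/Z$.

Let $N=\Theta(k)$ be the number of nodes. By Hoeffding's inequality, $e(T)$ is farther than $|T|^{3/2}\sqrt{\ln N}$ from its mean with probability at most $2N^{-4|T|}$. After a union bound, the error in Part 1 is at most $Z(1+\sqrt{k\ln N})/k$. This is $o(1)$ when $k$ is a sufficiently large polynomial multiple of the common denominator.

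For Part 2, round each $\mu_i$ down to a multiple of $1/k$. For large enough polynomial $k$, this changes $\mathcal E$ by $o(1)$. Now apply Part 1, noting that sizes are at most $1$. ∎

### 3.3 The Reduction

Call rational parameters $(a,s,\Delta,\lambda)$ *admissible* if
$$0<a<1\le s,\qquad0\le\lambda<\min\{1,\Delta\},\qquad\Delta(1-a)+\lambda a^2=a,\qquad a(\Delta/s-\lambda)<1.$$
Here $a$ will be the fraction of the optimum that lies in $S$, and $sk$ will be the size of $S$. The parameters $\Delta$ and $\lambda$ weigh the edges into $S$ and inside $S$. Define
$$\nu=\max_{0\le t\le1}\left(\frac\Delta s\,t(1-t)+\lambda t^2\right),\qquad\Phi(b,u,t)=\Delta b\min\{t/a,1\}+\frac\Delta s\,ut+\lambda t^2.$$
The next inequality will force the shape of the optimum.

**Lemma 5.** Let the parameters be admissible, and let $b,u,t\ge0$ satisfy $b\le1-a$ and $b+u+t\le1$. Then $\Phi(b,u,t)\le u+t$. If equality holds and $u+t>0$, then $u=0$ and $b=1-a$.

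*Proof.* If $t>a$, then $\Phi\le\Delta(1-t)+\lambda t^2<t$. The strict inequality holds because $\Delta(1-t)+\lambda t^2-t$ is convex, zero at $a$, and negative at $1$.

If $t\le a$, we use $1=\Delta(1-a)/a+\lambda a$ and then $a-t\ge u-(1-a-b)$:
$$\begin{aligned}u+t-\Phi&=u+t\left(\frac\Delta a(1-a-b)+\lambda(a-t)-\frac\Delta su\right)\\&\ge u\left(1-t\left(\frac\Delta s-\lambda\right)\right)+t(1-a-b)\left(\frac\Delta a-\lambda\right).\end{aligned}$$
By admissibility, the coefficients of $u$ and of $t(1-a-b)$ are strictly positive. Both claims follow. ∎

**Proposition 2.** Fix admissible parameters and $\xi>0$. For suitable constants $q$, $r$ and $m/n$, a randomized polynomial-time reduction maps a CSP instance to $(G,k,S,\Lambda)$ with $|S|=sk$, such that with high probability:

1. In the null model, $\mathrm{OPT}\le(\nu+\xi)\Lambda$.
2. In the planted model, $\mathrm{OPT}\ge(1-\xi)\Lambda$, and every optimal solution $H$ satisfies $|H|\ge(1-\xi)k$ and $\big||H\cap S|-ak\big|\le\xi k$.

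*Proof.* Let $\delta>0$ be a small rational. Constants in $O(\cdot)$ depend only on $(a,s,\Delta,\lambda)$. Choose $q\ge\delta^{-4}$ such that $g=qa/s$ is an integer, and apply Lemma 3 with $\tau=\delta^2$.

*Construction.* The weighted instance has three kinds of types:

- a type $C$ of mass $(1-a)/m_0$ for each constraint $C$;
- a type $\ell^R$ of mass $\delta^{-2}/|\Omega|$ for each literal $\ell$;
- a type $\ell^S$ of mass $s/|\Omega|$ for each literal $\ell$.

Given a selection $\mu$, let $f_R(\ell)$ be the selected fraction of type $\ell^R$. Let $f_S(x,c)$ be the average selected fraction of the $g$ types $(x,c)^S,\dots,(x,c+g-1)^S$. Let $t$ be the total selected mass of the types $\ell^S$. Set
$$\mathcal E(\mu)=\sum_C\mu_C\Big((1-\delta)f_R(C)+\Delta f_S(C)\Big)+\lambda t^2.$$
This is a quadratic form of the required kind. Apply Lemma 4, and let $S$ consist of all nodes of the types $\ell^S$.

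*A bound for all selections.* Let $b$, $u$ and $t'$ be the selected masses of good constraints, of other constraints, and of the types $\ell^R$. The size of the selection is $\sigma=b+u+t+t'$. We have $\bar f_R=\delta^2t'$ and $\bar f_S=t/s$.

In the planted model, let $A=\{(x,\chi(x)+i)^S:x\in[n],\ 0\le i<g\}$. These types have total mass $a$. The average of $f_S$ over $W$ is the selected fraction of $A$, so it is at most $\min\{t/a,1\}$.

Since $\mu_C\le1/m_0$, Lemma 3 gives
$$\sum_C\mu_Cf(C)\le\sum_C\mu_C(\bar f_C+2\tau)+\tau\bar f.$$
We apply this to $f_R$, bounding its average over $W$ by $1$, and to $f_S$. The result is
$$\mathcal E(\mu)\le(1-\delta)b+\Phi(b,u,t)+O(\delta^2)\sigma.\tag{1}$$
We have $b\le1-a+o(1)$. If $b>1-a$, we count the excess as part of $u$. In that case $\sigma\ge1-a$, so the change is absorbed by the error term of (1). We may therefore assume $b\le1-a$.

*The null model.* Here $b=0$, and $\Phi(0,u,t)\le\nu(u+t)^2\le\nu\sigma$. Every selection has value at most $\nu+O(\delta^2)$, and Lemma 4 gives Part 1.

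*The planted model.* Take all good constraints, all types $\ell^R$ with $\ell\in W$, and all of $A$. The total mass is at most $1+\delta^2+o(1)$, and $f_R(C)=f_S(C)=1$ for every good $C$. Hence
$$\mathcal E=(1-a)(1-\delta+\Delta)+\lambda a^2\pm o(1)=1-\delta(1-a)\pm o(1).$$
Scaling down to size at most $1$ and applying Lemma 4, we get
$$\mathrm{OPT}/\Lambda\ge1-\delta(1-a)-O(\delta^2).\tag{2}$$

Now let $H$ be any optimal solution, and consider $\mu^H$. By Lemma 4, its value also satisfies the bound in (2). Combining this with (1) gives
$$\delta b+(u+t-\Phi)+t'\le\left(\delta(1-a)+O(\delta^2)\right)\sigma.$$
The three terms on the left are nonnegative by Lemma 5. Therefore
$$b\le(1-a+O(\delta))\sigma,\qquad u+t-\Phi\le O(\delta)\sigma,\qquad t'\le O(\delta)\sigma.\tag{3}$$
In particular, $\Phi\ge(a-O(\delta))\sigma$. Since $\Phi=O(\sigma^2)$, the size $\sigma$ is at least a positive constant, uniformly for small $\delta$.

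Consider any limit point, as $\delta\to0$, of such tuples $(b,u,t,t')$ satisfying (3). It has $t'=0$, $b\le(1-a)\sigma$, and $\Phi=u+t\ge a\sigma>0$. Lemma 5 gives $u=0$ and $b=1-a$. It follows that $\sigma=1$ and $t=a$.

By compactness, for small enough $\delta$ the inequalities (3) force $\sigma\ge1-\xi$ and $|t-a|\le\xi$. Together with (2), this proves Part 2. ∎

### 3.4 Proofs of the Lower Bounds

Suppose that, for small $\xi$, the planted case of Proposition 2 yields a valid prediction. Then an algorithm with a constant ratio above $\nu$ refutes Hypothesis 1. Run it $n$ times with a polynomial clock, and answer "planted" if some run returns a feasible set of density above $(\nu+\xi)\Lambda$. In the planted model this happens with high probability, once $\xi$ is small. In the null model, with high probability no such set exists, whether or not the prediction is valid.

**Hard Predictions.**

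*Proof of Theorem 1 (Part 2).* Take a positive rational $\alpha<\epsilon$, and set $a=1-\alpha$ and $s=1$. In the planted model, every optimal $H$ satisfies
$$\max\{|H\setminus S|,|S\setminus H|\}\le(\alpha+\xi)k\le\epsilon|H|$$
for small $\xi$. So $S$ is a $(1-\epsilon)$ partial solution, and $\rho(\epsilon)\le\nu$ for every admissible choice of $\Delta$ and $\lambda$.

If $\alpha>\epsilon_0$, then $a^2<\alpha$. The choice $\lambda=0$, $\Delta=a/\alpha$ is admissible and gives $\nu=a/(4\alpha)=U(\alpha)$.

If $\alpha<\epsilon_0$, then $a^2>\alpha$. Consider
$$\Delta=\frac{2a}{a^2+\alpha},\qquad\lambda=\Delta-\frac1a=\frac{a^2-\alpha}{a(a^2+\alpha)}.$$
We have $0<\lambda<1$, where the second inequality is equivalent to $a^2<1+a$. Also $\Delta\alpha+\lambda a^2=a$ and $a(\Delta-\lambda)=1$. For these values,
$$\nu=\max_{0\le t\le1}\left(\Delta t-\frac{t^2}a\right)\le\frac{a\Delta^2}4=U(\alpha).$$
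Increase $\lambda$ slightly, and decrease $\Delta$ so that $\Delta\alpha+\lambda a^2=a$ still holds. The parameters become admissible, and $\nu$ changes by an arbitrarily small amount.

In both cases $\rho(\epsilon)\le U(\alpha)$. Letting $\alpha\to\epsilon$ completes the proof. ∎

For $\epsilon>\epsilon_0$, the hard graphs are bipartite and have only $O(k)$ nodes.

**Probabilistic Predictions.**

*Proof of Theorem 2 (Part 2).* Fix a rational $a\in(0,1)$ with $4(1-a)a^{p-1}>1/p$. One exists near $1-1/p$, because $(1-1/p)^{p-1}>1/\mathrm e$. For a small rational $\omega>0$, the parameters
$$\lambda=0,\qquad\Delta=\frac a{1-a},\qquad s=\lfloor a/\omega^{p-1}\rfloor$$
are admissible.

Use the predictor $o=\omega\mathbf 1_S$. In the planted model, as $\xi\to0$, its error divided by $|H|$ tends to
$$1-a+a(1-\omega)^p+(s-a)\omega^p\le1-a(p-1)\omega+O_p(\omega^2).$$
As $\epsilon\to1$, we can make this strictly smaller than $\epsilon$ with $\omega\sim\frac{1-\epsilon}{a(p-1)}$. Then
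$$\rho_p(\epsilon)\le\nu=\frac\Delta{4s}\sim\frac\beta{4(1-a)a^{p-1}}.$$
By the choice of $a$, this is at most $p\beta$ for $\epsilon$ close enough to $1$. ∎

For Part 3, we hide a small hard instance next to a large, perfectly predicted core. The hard instance comes from Feige's reduction [11].

**Lemma 6.** Under Hypothesis 1, there are constants $d_0$ and $c_1>0$ for which no randomized polynomial-time algorithm solves the following problem. Given $K$ and an $N$-node graph of maximum degree at most $d_0$, estimate the largest number of edges on $K$ nodes within an additive error of $c_1N$.

*Proof.* Apply Lemma 3 with $q=2$ and $\tau=1/20$, so that $m_0=jn$. Create one node per constraint and $j$ nodes per literal. Join each constraint to all copies of its literals, and let $K=2m_0$. Then $N=\Theta(n)$.

In the planted model, up to $m_0$ good constraints and the copies of $W$ span $(1-o(1))jDm_0$ edges. In the null model, consider $um_0$ constraint nodes and $tm_0$ literal nodes, where $u+t=2$. By Lemma 3, they span at most
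$$jDm_0\left(u(t/2+2\tau)+\tau t/2\right)\le0.7\,jDm_0$$
edges.

To bound the degrees, keep only the first $d_0\ge jD$ occurrences of each literal. The number of occurrences of a literal has second moment $O(1)$, so $O(n/d_0)$ occurrences are dropped in expectation. Changing one constraint changes the number dropped by at most $D$. By McDiarmid's inequality, for a large constant $d_0$ we lose at most $0.1\,jDm_0$ edges with high probability. A gap of $\Omega(N)$ remains. ∎

*Proof of Theorem 2 (Part 3).* Take an instance of the problem in Lemma 6, with $1\le K\le N$. Let $F^\star$ be the maximum of $F(z)$ over $z\in[0,1]^N$ with sum $K$. By Lemma 2, $F^\star$ is within $(d_0+1)/2$ of the quantity to be estimated.

Choose a rational $\eta$ between $\frac1{20}\min\{1,2^p\epsilon\}$ and $\frac1{10}\min\{1,2^p\epsilon\}$. Put $w_0=\eta K/N$ and $t_0=1-w_0$. Create a type of mass $\eta/N$ for each node, and one *core* type of mass $t_0$.

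For a selection, let $t$ be its core mass, let $z_v$ be the selected fraction of type $v$, and let $w=\frac\eta N\sum_vz_v\le0.1$. Set
$$\mathcal E=t^2+\tfrac32tw+I,\qquad I=\frac\eta{10d_0N}F(z).$$
Then $0\le I\le w/20$, and $I_v:=\partial I/\partial\mu_v$ lies in $[0,0.1]$. The value of the selection is
$$\phi=t+\frac{tw/2+I}{t+w}.$$
Among selections with $t=t_0$ and $w=w_0$, the best value is
$$\phi^\star=t_0^2+\tfrac32t_0w_0+\frac\eta{10d_0N}F^\star\in[0.9,1].$$

If $t<1/2$, then $\phi\le\frac32t+\frac1{20}\le0.8$. If $t\ge1/2$, then
$$\frac{\partial\phi}{\partial t}=1+\frac{w^2/2-I}{(t+w)^2}\ge0.98,\qquad\frac{\partial\phi}{\partial\mu_v}=\frac{t^2/2+I_v\,(t+w)-I}{(t+w)^2}\in[0,0.7].$$
In the second case, raise $t$ to $t_0$, and then change $z$ monotonically until $w=w_0$. If $w$ has to decrease, it does so by at most $t_0-t$, since $t+w\le1$ initially. The original selection therefore has $\phi\le\phi^\star-(t_0-t)/4$.

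Apply Lemma 4 with $N$ in place of $n$. With high probability, $\mathrm{OPT}/\Lambda=\phi^\star\pm o(1)$, and every optimal $H$ contains all but $o(k)$ core nodes. Predict $1$ on the core and $1/2$ on the other $\eta k$ nodes. The error is at most $2^{-p}\eta k+o(k)\le\epsilon|H|$, so this is an $(\epsilon,\ell_p)$ predictor.

An algorithm with ratio $1-\gamma$ now estimates $\phi^\star$ within $\gamma+o(1)$. It hence estimates $F^\star$ within $10d_0N(\gamma+o(1))/\eta$. For $\gamma=c_1\eta/(20d_0)$, this contradicts Lemma 6. The claim follows with $c=c_1/(400d_0)$. ∎

Part 3 uses Hypothesis 1 only through Lemma 6. Rashkovits [10] shows that the problem in that lemma is NP-hard for $d_0=13$, $K=N/2$ and some $c_1>0$, assuming the correctness of intermediate results in a 2026 OpenAI preprint on sparsest cut. Granting that result, Part 3 needs only $\mathrm{NP}\not\subseteq\mathrm{BPP}$.

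## 4 Conclusion

Under Hypothesis 1, a $(1-\epsilon)$ partial solution is worth exactly the ratio $(1-\epsilon)/(4\epsilon)$ when $\epsilon\ge1/2$. Under the same hypothesis, Theorem 2 and [8] together show that an $(\epsilon,\ell_p)$ predictor leaves a loss of $\Theta(\min\{1,2^p\epsilon\})$.

Three questions remain open. The first is the exact threshold for $\epsilon<1/2$: as $\epsilon\to0$, our bounds place the loss between $\epsilon+2\epsilon^2-O(\epsilon^3)$ and $2\epsilon-\epsilon^2$. The second is whether the lower bound of Theorem 1 follows from a worst-case assumption. The third is whether the ratio $L(\epsilon)$ can be reached in linear time.
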